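\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}

\title{Age of Information in the Erlang Loss System with Immediate Discarding:\\ A Fixed Point for Many Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the age of information (AoI) and peak AoI (PAoI) of $N$ Poisson sources that share $c$ servers with no waiting room, when every update is discarded as soon as a fresher update of its source is received. Discarding destroys the product form of the Erlang loss system, and the multi-source analysis has been open even for exponential service times. We solve this problem in the many-source regime, in which $c$ is at least proportional to $N$, the update rates lie in a fixed positive range, and the service time distributions come from a fixed finite family with finite means. In steady state, each source behaves as if its updates found the pool full independently with probability $1-q$, where $q$ solves one scalar equation. The resulting error in the AoI and PAoI distribution functions is $N^{-1/2}$ up to logarithmic factors, and the exponent $1/2$ cannot be improved. Service times are otherwise arbitrary for sources that preempt their own stalest update. Non-preemptive sources need a density component bounded below on some interval, and sources that preempt at random need exponential service times. The limiting distributions are explicit for non-preemptive sources and for exponential service times. We also show that introducing discarding in a shared pool can increase the median age of a source by an arbitrarily large factor.
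\end{abstract}

\section{Introduction}
Monitoring systems often let many sensors share a pool of processors or links. The monitor needs a recent result from each sensor. This need is measured by the age of information (AoI), the time since the generation of the freshest update received \cite{kaul}, and by the peak AoI (PAoI), its value just before it drops. Updates that are served in parallel overtake one another. An overtaken update is useless, yet it holds a server that another source could use. The natural remedy is \emph{immediate discarding}, which removes such an update at once.

This paper determines the AoI and PAoI distributions in a large bufferless pool with immediate discarding. The question comes from Akar and Ulukus \cite{au}, who obtain these distributions for exponential service times without discarding. In their system the occupancy is a birth-death process, and a source feels the others only through their total rate. Both properties fail under discarding, and they leave the exact multi-source analysis as an open problem \cite[Remark 1]{au}. Even for exponential service times there are $\binom{N+c}{c}$ occupancy vectors. For other service times, the elapsed time of every update must be tracked as well.

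Earlier multi-server results include the mean AoI of infinite-server queues \cite{kam,talak}, and that of a single source which preempts its stalest update and discards obsolete ones at exponential servers \cite{yates}. Several sources are treated in \cite{javani}, where updates are routed regardless of occupancy. Optimality properties of last-generated-first-served policies are proved in \cite{bedewy}. None of these works covers sources that compete for the servers freed by discarding.

Replacing a shared constraint by independent blocking is the idea of the Erlang fixed point for loss networks \cite{kelly,hunt}. Choosing the parameter to match a mean population is Whitt's fixed-population-mean method \cite{whitt}. The difficulty in justifying such an approximation in steady state is to exclude persistent collective oscillations. The closest work in method is that of Rybko and Shlosman \cite{rs}; see also \cite{prsv}. They exclude oscillations in the limiting dynamics of a closed network of first-come-first-served queues with a smooth service density, by showing that the output rate of a queue is an average of its past input rates. We borrow this idea of self-averaging. Our identity is a different one: it concerns cumulative quantities, holds under discarding and preemption, and tolerates the noise of a finite system.

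We make the following contributions.
\begin{itemize}
\item We prove that one scalar equation, \eqref{eq:fp}, gives the probability of a full pool and the AoI and PAoI distributions of every source, with error $N^{-1/2}$ up to logarithms (Theorem~\ref{thm:main}). The mean AoI is covered when service times have finite third moments. We assume comparable update rates, $c\ge\gamma N$, and finitely many service time distributions with finite means. These distributions are unrestricted under preemption of the stalest update, have a density component bounded below on an interval without preemption, and are exponential under random preemption.
\item We show that the exponent $1/2$ is optimal (Proposition~\ref{prop:sharp}).
\item We give the limiting distributions in closed form for non-preemptive sources. For exponential service times, we give them under all three policies through an absorbing Markov chain whose state space does not depend on $N$ or $c$ (Theorem~\ref{thm:explicit}).
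\item We show that discarding, although it removes only useless updates, can multiply the median AoI of a source by an arbitrarily large factor (Proposition~\ref{prop:harm}).
\end{itemize}

Section~\ref{sec:prel} collects notation and two standard tools, and Section~\ref{sec:model} defines the system. The analysis is in Section~\ref{sec:analysis}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
For a distribution function $G$, we write $\bar G=1-G$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters $\lambda_-,\lambda_+,\gamma,\mathcal G$ of Section~\ref{sec:model}. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. In the proofs, $N$ is large and $\ell=\lceil(\log N)^2\rceil$.

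\subsection{Poisson Processes and Concentration}
The Mecke formula \cite{last} states that the expected sum of a nonnegative function over the points of a Poisson process, or over its ordered pairs of distinct points, equals the integral against the intensity of the expected value obtained when those points are inserted into the process.

We use Bernstein's inequality \cite{blm} in the following form. If $\xi_1,\dots,\xi_N$ are independent, $|\xi_n|\le b$ and $\P(\xi_n\ne0)\le p$, then for $y>0$,
\begin{equation}\label{eq:bern}
\P\Big(\Big|\sum_n(\xi_n-\E\xi_n)\Big|>2b\big(\sqrt{Npy}+y\big)\Big)\le2\e^{-y}.
\end{equation}

\section{System Model}\label{sec:model}
Source-$n$, $1\le n\le N$, generates updates according to a Poisson process of rate $\lambda_n$, with service times distributed according to $G_n$. All arrival processes and service times are independent, and $\Lambda=\sum_n\lambda_n$. An arrival is \emph{open} if it finds one of the $c$ servers idle, and it then starts service. Otherwise it is \emph{closed}. Each source handles its closed arrivals by one of the three rules of \cite{au}; the added letter D stands for discarding.
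\begin{itemize}
\item NPD (non-preemptive): the arrival is lost.
\item PRD (preempt at random): it replaces a uniformly chosen update of its own source in service.
\item PSD (preempt the stalest): it replaces the oldest update of its own source in service.
\end{itemize}
A closed arrival whose source holds no server is always lost. When an update completes service, the monitor receives it, and all older updates of that source leave their servers. Different sources may use different policies.

Fix $0<\lambda_-\le\lambda_+$, $\gamma>0$, and a finite family $\mathcal G$ of distributions on $(0,\infty)$ with finite means. We assume:
\begin{enumerate}
\item[(A1)] $c\ge\gamma N$, and $\lambda_-\le\lambda_n\le\lambda_+$ and $G_n\in\mathcal G$ for all $n$.
\item[(A2)] If source-$n$ uses NPD, then $G_n$ dominates a positive multiple of Lebesgue measure on some interval. If it uses PRD, then $G_n$ is exponential.
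\end{enumerate}
Thus PSD sources may have deterministic, discrete or heavy-tailed service times.

Let $K_n(t)$ be the number of servers held by source-$n$, and let $\Delta_n(t)$ be its AoI. The \emph{shadow} $Z_n(t)$ is the occupancy of the M/G/$\infty$ queue in which every source-$n$ arrival stays for its full service time. The shadows are independent, and $K_n\le Z_n$. They are all empty for a positive fraction of time, so the system has a stationary ergodic version, which we use throughout. We write $B$ for the probability that the pool is full, and $\Delta_n$ and $\Phi_n$ for the steady-state AoI and PAoI. Thus $\P(\Phi_n>x)$ is the rate of receptions with peak above $x$, divided by the rate of all receptions.

The \emph{isolated source} with parameter $q\in(0,1]$ is source-$n$ alone, with unlimited servers. Each arrival is independently declared open with probability $q$ and closed otherwise, and is then handled as above. We denote its steady-state AoI and PAoI by $\Delta_n^q$ and $\Phi_n^q$, and its mean number of busy servers by $m_n(q)$.

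Choose $h_0$ with $G(h_0)\ge1/2$ for all $G\in\mathcal G$. An open arrival is a \emph{reset} if its service time is at most $h_0$ and its source generates nothing during the next $h_0$ time units. A reset is always received, and its source then holds no server. Hence two copies of a source that see the same input from a reset onwards coincide after its reception. Given the past, an open arrival is a reset with probability at least $\e^{-\lambda_+h_0}/2$, and the outcome is known by the next arrival of the source. Therefore
\begin{equation}\label{eq:reset}
\P(\text{none of the first $k$ open source-$n$ arrivals after a given time is a reset})\le\e^{-\delta k}.
\end{equation}

Finally, suppose that $G_n$ is exponential with rate $\mu$. Under each policy, $K_n$ increases by one at open arrivals and drops from $k$ to each of $0,\dots,k-1$ at rate $\mu$. Replacing PRD by NPD therefore changes neither $m_n$ nor the law of the occupancy process.

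\section{Analytical Model}\label{sec:analysis}
\subsection{The Profile Method}
The sources interact only through the amount of time $A^*(t)$ in $[0,t]$ during which the pool is not full. We show that $A^*$ is nearly linear, using three ideas.

\paragraph{Time change.} A \emph{profile} on a horizon $[0,H]$, $H\ge1$, is a function $A$ with $A(0)=0$ such that $A^+(t)=A(t)$ and $A^-(t)=t-A(t)$ are nondecreasing. Examples are $A^*$ and $A_q(t)=qt$. Give each source two independent Poisson processes $\Pi_n^+,\Pi_n^-$ of rate $\lambda_n$. Each point is marked with a service time and with a uniform variable for the choice made by PRD. Under the profile $A$, a point $\pi\in\Pi_n^\pm$ arrives at time $\inf\{t:A^\pm(t)\ge\pi\}$, and it is open for the sign $+$ and closed for the sign $-$. Let $K_n(A,t)$ be the resulting number of servers held at time $t$ from an empty start, with ties broken by any fixed rule. Put $k_n(A,t)=\E K_n(A,t)$.

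For deterministic $A$, the sources are independent, and an arrival at time $s$ is open with probability $A'(s)$. We construct the actual system from its stationary state at time $0$ by running the processes $\Pi_n^+$ while the pool is not full and the processes $\Pi_n^-$ while it is full. This is the usual random time change \cite{ek}, and its arrivals are those of the profile $A^*$. A law of large numbers that is uniform over profiles then applies to $A^*$.

\paragraph{Averaging.} Put $X=A-A_q$. We show that $k_n(A,t)-k_n(A_q,t)$ is $\lambda_n$ times the difference between $X(t)$ and an average of past values of $X$.

\paragraph{Flatness.} For $A=A^*$, the capacity constraint then says that $X$ never rises much above its past average. It is close to that average when the pool is full, and it is nondecreasing otherwise. Such a function must become nearly constant.

\subsection{Decoupling the Sources}
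Give pairs $(A,t)$ the distance $\max(\|A-\tilde A\|_\infty,|t-\tilde t|)$. For a given $x>0$, the \emph{epochs} of an update with arrival time $T$ and service time $S$ are $T$, $T+S$ and $T+x$. The order of the epochs up to time $t$ determines $K_n(A,t)$ and the sequence of receptions.

\begin{lemma}\label{lem:order}
Fix $(A,t)$, $x>0$ and $\varepsilon\in(0,1]$. There is an event of probability at most $CH\varepsilon$, determined by $\Pi_n^\pm$, outside which the following holds. For all $(\tilde A,\tilde t)$ within distance $\varepsilon$ of $(A,t)$, the same source-$n$ epochs occur by time $\tilde t$ under $\tilde A$, and in the same order.
\end{lemma}
\begin{proof}
For $\pi\in\Pi_n^\pm$, consider the interval $I_\pi=\{u\in[0,H]:|A^\pm(u)-\pi|\le\varepsilon\}$. If $\pi$ arrives under $\tilde A$, it does so in $I_\pi$. If $I_\pi$ is nonempty and does not contain $H$, then $\pi$ arrives under every $\tilde A$. Call $I_\pi$, $I_\pi+S$ and $I_\pi+x$ the windows of $\pi$. The conclusion holds unless a window meets $[t-\varepsilon,t+\varepsilon]$ or windows of two different points meet.

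Since $A^\pm$ are $1$-Lipschitz, the expected number of windows meeting a given interval of length at most $2\varepsilon$ is at most $24\lambda_+\varepsilon$. The expected number of nonempty windows is at most $3\lambda_+(H+2)$. If two windows meet, one contains the left endpoint of the other. By the Mecke formula, the expected number of such pairs is at most $CH\varepsilon$.
\end{proof}

In the next two lemmas, $H=4\ell^2+\ell$.

\begin{lemma}\label{lem:lln}
W.o.p., $\big|\sum_n(K_n(A,t)-k_n(A,t))\big|\le C\sqrt N(\log N)^9$ for all profiles $A$ and all $t\le H$.
\end{lemma}
\begin{proof}
We use chaining \cite{blm}. Replace $K_n$ by zero if $\Pi_n^+$ and $\Pi_n^-$ together have more than $4\lambda_+H$ points in $[0,H]$. W.o.p.\ this changes nothing, and it changes the means negligibly. Now $K_n\le CH$.

Profiles are $1$-Lipschitz, so the pairs $(A,t)$ have a $2^{-j}$-net with at most $\exp(CH2^j)$ elements. Use the levels $j=0,\dots,J$, where $\sqrt N\le2^J<2\sqrt N$. Link each net point of level $j\ge1$ to a nearest one of level $j-1$. Consider three kinds of variables:
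\begin{itemize}
\item the value of $K_n$ at a net point of level $0$;
\item the increment of $K_n$ along a link from level $j$;
\item $CH$ times the indicator of the event in Lemma~\ref{lem:order}, at a net point of level $J$ with $\varepsilon=2^{-J}$.
\end{itemize}
Each family is independent over $n$ and bounded by $CH$. At level $j$, each variable is nonzero with probability at most $CH2^{-j}$, by Lemma~\ref{lem:order}. Apply \eqref{eq:bern} with $y$ a large constant times $H2^j$, and take a union bound. W.o.p., all the centered sums are at most $CH^2\sqrt N$ in absolute value.

A variable of the third kind bounds the change in $K_n$ between any $(A,t)$ and its nearest net point of level $J$. The sum of its means over $n$ is at most $CH^2\sqrt N$. Adding along the chain gives the bound $CJH^2\sqrt N$.
\end{proof}

Call a profile \emph{$\delta_0$-live} if $A(t)-A(s)\ge\delta_0(t-s)-1$ whenever $s\le t$.

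\begin{lemma}\label{lem:live}
There is a constant $\delta_0>0$ such that $A^*$ is $\delta_0$-live w.o.p.
\end{lemma}
\begin{proof}
For a block $[t,t+h]$, let $V_n=Z_n(t)\mathbf 1\{Z_n>0\text{ on }[t,t+h-1]\}$. Busy periods of the shadow are finite, so $\E V_n\to0$ as $h\to\infty$. The convergence is uniform in $n$, by comparison with the rate $\lambda_+$. Fix $h>1$ with $\E V_n\le\gamma/4$. The $V_n$ are independent and dominated by Poisson variables with bounded means. Hence $\sum_nV_n\le\gamma N/3$ w.o.p.

Let $\eta=\min(1/2,\gamma/(10\lambda_+))$. W.o.p., the superposition of the $\Pi_n^+$ has at most $\gamma N/3$ points in every subinterval of $[0,H]$ of length $\eta$.

The count $K_n$ grows only at open arrivals and vanishes when $Z_n$ does. So the occupancy on $[t+h-1,t+h]$ is at most $\sum_nV_n$ plus the number of open arrivals in the block. If $A^*$ gained less than $\eta$ over the block, the occupancy would stay below $c$ for a whole time unit, which is a contradiction. Applying this to consecutive blocks gives the claim with $\delta_0=\eta/h$.
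\end{proof}

\subsection{The Averaging Identity}
The next lemma is the step that uses the structure of the policies. Its horizon is arbitrary.

\begin{lemma}\label{lem:avg}
Let source-$n$ use NPD or PSD, under (A1) and (A2). Let $A$ be a deterministic $\delta_0$-live profile, let $0<q_0\le q\le1$, and put $X=A-A_q$. There are probability measures $\nu_t$ on $[0,t]$, measurable in $t$, such that
\begin{equation}\label{eq:avg}
k_n(A,t)-k_n(A_q,t)=\lambda_n\Big(X(t)-\int X\,d\nu_t\Big).
\end{equation}
Moreover, for $t\ge C$,
\begin{equation}\label{eq:kernel}
\nu_t([0,t-y])\le C\e^{-\delta y}\quad(y\ge0),\qquad \nu_t(du)\ge\delta\,du\ \text{ on }[t-h_2,t-h_1].
\end{equation}
Here $0<h_1<h_2$ depend only on $G_n$ and the policy, while $C$ and $\delta$ may also depend on $\delta_0$ and $q_0$.
\end{lemma}
\begin{proof}
Drop the index $n$. For $0\le\theta\le1$, the profile $A^\theta=A_q+\theta X$ is $\min(\delta_0,q_0)$-live. We differentiate $k(A^\theta,t)$ in $\theta$.

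\emph{NPD.} Give an open point $\pi\le A^\theta(t)$ the coordinate $y=A^\theta(t)-\pi$. Its service time $S$ has expired by time $t$ exactly when
\[
y\ge Y_\theta:=A^\theta(t)-A^\theta((t-S)^+).
\]
The updates in service are the unexpired points that have no expired point at a smaller coordinate. The probability of no expired point in $[0,y]$ is $\psi_\theta(y)=\exp(-\lambda\E(y-Y_\theta)^+)$. Since $Y_\theta\le A^\theta(t)$ and $\int_0^\infty\lambda\P(Y_\theta\le y)\psi_\theta(y)\,dy=1$,
\[
k(A^\theta,t)=\int_0^\infty\lambda\P(Y_\theta>y)\psi_\theta(y)\,dy=\lambda\int_0^\infty\psi_\theta(y)\,dy-1.
\]
This expression is Lipschitz in $\theta$, and its derivative is
\[
\lambda\,\E\big[\rho_\theta\,\big(X(t)-X((t-S)^+)\big)\big],\qquad \rho_\theta=\lambda\int_{Y_\theta}^\infty\psi_\theta(y)\,dy.
\]
The integral identity above gives $\E\rho_\theta=1$. Thus \eqref{eq:avg} holds with $\nu_t(\cdot)=\int_0^1\E[\rho_\theta;(t-S)^+\in\cdot\,]\,d\theta$.

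From $0\le Y_\theta\le S$ we get $\e^{-\lambda y}\le\psi_\theta(y)\le\e^{\lambda(\E S-y)}$, and hence $\e^{-\lambda S}\le\rho_\theta\le C\e^{-\lambda Y_\theta}$. The upper bound and liveness give the first part of \eqref{eq:kernel}. The lower bound gives the second part, with $[h_1,h_2]$ inside the interval in (A2).

\emph{PSD.} Given the arrival times, the mean number of servers held at time $t$ is multilinear in the probabilities that the arrivals are open. Differentiating and applying the Mecke formula gives
\begin{equation}\label{eq:russo}
\frac{d}{d\theta}k(A^\theta,t)=\lambda\int_0^tw(s)X'(s)\,ds.
\end{equation}
Here $w(s)$ is the expected difference in the count at time $t$ between inserting an open and a closed arrival at time $s$.

Under PSD, a source that holds $k$ servers is serving its $k$ most recent arrivals. Arrivals preserve the difference of one between the two experiments. At the first reception in the open experiment, say of the $j$th most recent arrival, both counts become $j-1$, and they agree from then on. Write $\P_v$ for the law with an open arrival inserted at time $v$. Then
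\[
w(s)=\P_s(\text{no reception in }(s,t]).
\]

We claim that $\P_v(\text{no reception in }(s,t])$ is nondecreasing in $v\in[s,t]$. Condition on the history up to time $s$, and on the times and the open or closed status of all ordinary arrivals. List the generation times $T_1<T_2<\cdots$ of the updates that are in service at time $s$ or arrive in $[s,t]$, including the inserted one. Let $U_i$ be the time of the $i$th closed arrival in $(s,t]$, or $t$ if there is none. As long as nothing is received, the $i$th closed arrival removes the $i$th listed update; a lost arrival removes itself. The conditional probability of no reception is therefore
\[
\prod_i\bar G(U_i-T_i)\Big/\prod_{i:\,T_i<s}\bar G(s-T_i).
\]
Increasing $v$ changes neither the denominator nor the $U_i$, and it can only increase each $T_i$. This proves the claim. For $s<s'\le t$, it follows that
\begin{equation}\label{eq:mono}
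w(s')-w(s)\ge\P_{s'}(\text{a reception in }(s,s']\text{ and none in }(s',t])\ge0.
\end{equation}
So there is a probability measure $\nu_t^\theta$ on $[0,t]$ with $\nu_t^\theta([0,s])=w(s+)$ for $s<t$. By Fubini's theorem, \eqref{eq:russo} equals $\lambda\int(X(t)-X(u))\,\nu_t^\theta(du)$. This gives \eqref{eq:avg} with $\nu_t=\int_0^1\nu_t^\theta\,d\theta$.

A reset in $(s,t-h_0]$ produces a reception in $(s,t]$. By liveness, the number of open arrivals in that interval is Poisson with mean at least $\delta(t-s)-C$. Hence \eqref{eq:reset} gives $w(s)\le C\e^{-\delta(t-s)}$, which is the first part of \eqref{eq:kernel}.

For the second part, choose $h_2>0$ with $\bar G(h_2)\ge1/2$, and put $h_1=h_2/2$. Let $\theta\le1/2$, so that every arrival is open with probability at least $q_0/2$. Let $t\ge h_0+h_2$ and $t-h_2\le s<s'<t$. The event in \eqref{eq:mono} occurs if the inserted service time exceeds $h_2$, and $[t-h_2-h_0,t]$ contains exactly one ordinary arrival, which is open and has $T+S\in(s,s']$. This has probability at least $\frac18\lambda q_0\e^{-\lambda(h_0+h_2)}(s'-s)$.
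\end{proof}

\subsection{Flatness of the Profile}
The next lemma is deterministic. Its proof follows the pattern of oscillation estimates for elliptic equations.

\begin{lemma}\label{lem:flat}
Let $H=4\ell^2+\ell$, let $X$ be $1$-Lipschitz on $[0,H]$, and let $\mathcal F\subseteq[0,H]$ be closed. Suppose that $X$ is nondecreasing on every interval disjoint from $\mathcal F$. Suppose also that, for $\ell\le t\le H$, a measurable family of probability measures $\nu_t$ on $[0,t]$ satisfies \eqref{eq:kernel} and, for some $\epsilon>0$,
\begin{equation}\label{eq:ineq}
X(t)\le\int X\,d\nu_t+\epsilon\quad\text{for all }t,\qquad X(t)\ge\int X\,d\nu_t-\epsilon\quad\text{for }t\in\mathcal F.
\end{equation}
Then, for large $\ell$, the oscillation of $X$ on $[H-\ell,H]$ is at most $C\ell(\epsilon+H\e^{-\delta\ell})$. The constants depend only on those in \eqref{eq:kernel}.
\end{lemma}
\begin{proof}
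Move the mass of $\nu_t$ below $t-\ell$ to the point $t-\ell$. This preserves \eqref{eq:kernel}, and \eqref{eq:ineq} holds with $\epsilon'=\epsilon+CH\e^{-\delta\ell}$. By \eqref{eq:kernel}, $\int(t-u)\,\nu_t(du)\ge\bar h$ for a constant $\bar h>0$. Fix $t_0\in[\ell,H-4\ell]$, and let $a$ and $b$ be the minimum and maximum of $X$ on $[t_0-\ell,t_0]$. We first show that
\begin{equation}\label{eq:maxp}
a-C\ell\epsilon'\le X\le b+C\ell\epsilon'\quad\text{on }[t_0-\ell,t_0+4\ell].
\end{equation}
The function $X(t)+2\epsilon't/\bar h$ cannot attain its minimum over this interval at a point $t>t_0$. Indeed, if $t\in\mathcal F$, it exceeds its $\nu_t$-average, and otherwise it is strictly increasing near $t$. Likewise, $X(t)-2\epsilon't/\bar h$ is below its $\nu_t$-average, so it cannot attain its maximum at $t>t_0$. This proves \eqref{eq:maxp}.

Put $\eta=(h_2-h_1)/2$ and $L=\{u:X(u)\le(a+b)/2\}$. We distinguish two cases.

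\emph{Case 1: every interval of length $2\eta$ in $[t_0,t_0+2\ell]$ meets $L$ in measure less than $\eta$.} For $t\in\mathcal F\cap[t_0+h_2,t_0+2\ell]$, \eqref{eq:kernel}, \eqref{eq:ineq} and \eqref{eq:maxp} give
\begin{equation}\label{eq:up}
X(t)\ge a+\delta(b-a)-C\ell\epsilon'.
\end{equation}
Now take any $t\in[t_0+\ell,t_0+2\ell]$. If $\mathcal F$ meets $[t_0+h_2,t]$, then $X(t)$ is at least the value of $X$ at the last such point. Otherwise $X$ is nondecreasing on this interval, which contains a point outside $L$. So \eqref{eq:up} holds on all of $[t_0+\ell,t_0+2\ell]$. The argument for \eqref{eq:maxp} extends it up to $t_0+4\ell$.

\emph{Case 2: some interval $I\subseteq[t_0,t_0+2\ell]$ of length $2\eta$ has $|I\cap L|\ge\eta$.} Start a Markov chain at $t\in[t_0+3\ell,t_0+4\ell]$ that moves from $u$ according to $\nu_u$. Stop it when it enters $I\cap L$ or falls below $t_0$. Each step has length at least $h_1$ with probability at least $\delta$. The expected number of steps taken from any unit interval is therefore at most $C$, and the expected total is at most $C\ell$. By the tail bound in \eqref{eq:kernel}, the chain overshoots a given level by more than $y$ with probability at most $\sum_{k\ge0}C\e^{-\delta(k+y)}$. Fix $y$ for which this is at most $1/2$.

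Choose a constant $R$ such that every interval $[d,d+2\eta]$ with $d\ge R$ lies in $(kh_1,kh_2)$ for some integer $k$. With probability at least $1/2$, the chain visits a point $\max I+d$ with $d\in[R,R+y]$. The $k$-fold convolution of the indicator of $[h_1,h_2]$ is positive and continuous on $(kh_1,kh_2)$. By \eqref{eq:kernel} and compactness in $d$, the chain then enters $I\cap L$ with probability at least $\delta$. Optional stopping, the first inequality in \eqref{eq:ineq}, and \eqref{eq:maxp} now give $X(t)\le b-\delta(b-a)+C\ell\epsilon'$.

In both cases, the oscillation on $[t_0+3\ell,t_0+4\ell]$ is at most $(1-\delta)(b-a)+C\ell\epsilon'$. The oscillation on $[0,\ell]$ is at most $\ell$. Iterating $\ell$ times completes the proof.
\end{proof}

\subsection{The Fixed Point}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Each $m_n$ is continuous and strictly increasing on $(0,1]$, with $m_n(0+)=0$. Let $q=1$ if $\sum_nm_n(1)\le c$. Otherwise, let $q$ be the unique solution of
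\begin{equation}\label{eq:fp}
\sum_{n=1}^Nm_n(q)=c.
\end{equation}
There is a constant $C$, depending only on $\lambda_-,\lambda_+,\gamma,\mathcal G$, such that the following hold for $N\ge C$, with $\varepsilon_N=C(\log N)^{15}/\sqrt N$.
\begin{enumerate}
\item[(i)] $|B-(1-q)|\le\varepsilon_N$.
\item[(ii)] For every set $\mathcal I$ of sources and all $x_n>0$,
\[
\Big|\P(\Delta_n>x_n\text{ for all }n\in\mathcal I)-\prod_{n\in\mathcal I}\P(\Delta_n^q>x_n)\Big|\le|\mathcal I|\,\varepsilon_N.
\]
\item[(iii)] $|\P(\Phi_n>x)-\P(\Phi_n^q>x)|\le\varepsilon_N$ for all $n$ and $x>0$.
\item[(iv)] If every $G\in\mathcal G$ has a finite third moment, then $|\E\Delta_n-\E\Delta_n^q|\le\varepsilon_N$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first two steps concern only the functions $m_n$ and the law of $A^*$. In these steps we may therefore replace PRD by NPD.

\emph{Step 1: the equation.} By \eqref{eq:reset} and $K_n\le Z_n$, we have $k_n(A_p,t)\to m_n(p)$ exponentially fast, uniformly for $p$ bounded away from zero. Apply Lemma~\ref{lem:avg} to the profiles $A_{p'}$ and $A_p$, and let $t\to\infty$. By \eqref{eq:kernel}, the ratio $(m_n(p')-m_n(p))/(p'-p)$ lies between two positive constants when $p$ and $p'$ are bounded away from zero. So $m_n$ is continuous and strictly increasing.

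An isolated source holds no server unless the current busy period of its shadow contains an open arrival. Comparison with the rate $\lambda_+$ and dominated convergence give $m_n(p)\to0$ as $p\to0$, uniformly in $n$. Thus $q$ is well defined. Since $c\ge\gamma N$, it is at least a constant $q_0>0$.

\emph{Step 2: the profile is nearly linear.} Let $H=4\ell^2+\ell$ and $X=A^*-A_q$. By Lemma~\ref{lem:live}, w.o.p.\ every source has at least $\delta\ell$ open arrivals in $[0,\ell/4]$. By \eqref{eq:reset}, w.o.p.\ one of them is a reset. Then $K_n(t)=K_n(A^*,t)$ on $[\ell/2,H]$. On this interval, $k_n(A_q,t)-m_n(q)$ is negligible. Lemmas~\ref{lem:lln} and~\ref{lem:avg} now show that, w.o.p., for all $t\in[\ell,H]$,
\begin{equation}\label{eq:key}
\Big|\sum_nK_n(t)-\sum_nm_n(q)-\Lambda\Big(X(t)-\int X\,d\nu_t\Big)\Big|\le C\sqrt N(\log N)^9.
\end{equation}
Here $\nu_t$ is the mixture, with weights $\lambda_n/\Lambda$, of the measures of Lemma~\ref{lem:avg} for the realized profile. Some pair of a distribution and a policy is used by a constant fraction of the sources, so $\nu_t$ satisfies \eqref{eq:kernel}.

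Let $\mathcal F$ be the closure of the set of times at which the pool is full. Off $\mathcal F$, the slope of $X$ is $1-q\ge0$. We verify \eqref{eq:ineq} with $\epsilon=C(\log N)^9/\sqrt N$. If $q<1$, the first inequality follows from \eqref{eq:key}, because $\sum_nK_n(t)\le c=\sum_nm_n(q)$. If $q=1$, it holds because $X$ is nonincreasing. For the second inequality, note that w.o.p.\ no reception in $[\ell,H]$ frees more than $CH$ servers. Hence $\sum_nK_n(t)\ge c-CH\ge\sum_nm_n(q)-CH$ on $\mathcal F\cap[\ell,H]$, and \eqref{eq:key} applies again.

By Lemma~\ref{lem:flat} and stationarity, w.o.p.,
\begin{equation}\label{eq:lin}
\sup_{t\le\ell}|A^*(t)-qt|\le C(\log N)^{11}/\sqrt N.
\end{equation}
Since $B=1-\E A^*(1)$, this proves (i).

\emph{Step 3: AoI and PAoI.} Restore the original policies. Start the isolated sources in independent stationary states, and drive them by the same processes $\Pi_n^\pm$ with the profile $A_q$. They are independent of one another. W.o.p., both the actual and the isolated source-$n$ have a reset in $[0,\ell/4]$. Each then coincides with its empty-start version after time $\ell/2$.

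Apply Lemma~\ref{lem:order} on the horizon $[0,\ell]$, at $(A_q,\ell-1)$ and at $(A_q,\ell)$, and use \eqref{eq:lin}. Except with probability $C(\log N)^{13}/\sqrt N$, the two sources have the same epochs in the same order, up to each of these two times. The age exceeds $x$ exactly when the epoch $T+x$ of the last received update has passed. So the two sources agree on whether the age at time $\ell$ exceeds $x$. A union bound over $\mathcal I$ gives (ii).

They also agree on the number of receptions in $(\ell-1,\ell]$, and on the number of those with peak above $x$. These counts are at most the number of shadow departures, which is Poisson with mean $\lambda_n$. Truncating them at $\ell$ shows that their means differ by at most $C(\log N)^{15}/\sqrt N$. The reception rate of the isolated source is at least its reset rate, which is at least $\delta$. Taking ratios gives (iii).

\emph{Step 4: the mean.} The probability $\P(\Delta_n>\ell)$ is negligible, and $\Delta_n^q$ has an exponential tail by \eqref{eq:reset}. Integrating the bound of Step 3 over $x\le\ell$ gives an error of at most $\varepsilon_N$. It remains to bound $\int_{N^8}^\infty\P(\Delta_n>x)\,dx$.

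Put $s=x^{3/4}$. The probability that, during $[0,x]$, some shadow holds an update with service time above $s$ is at most
\[
\sum_j\lambda_j\int_{(s,\infty)}(x+u)\,G_j(du)\le CNx^{-5/4}.
\]
Divide $[0,x]$ into blocks of length $s+2h_0+2$. Suppose that, at the start of a block, all updates in service have service times at most $s$. Then, with conditional probability at least $\delta$, the pool is not full at some moment in the next $s+h_0+1$ time units. To see this, suppose that the pool is full and pick a source that holds a server. Under NPD, it has a reception within time $s$. Under PRD or PSD, it suffices that the source has an arrival within one time unit, with service time at most $h_0$, and no further arrival for $h_0$ time units.

Once the pool is not full, with probability at least $\delta/N$ the next arrival comes within one time unit and is a source-$n$ reset. Therefore
\[
\P(\Delta_n>x)\le CNx^{-5/4}+\exp(-\delta x^{1/4}/N),\qquad x\ge N^8.
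\]
The integral of this bound over $x\ge N^8$ is $O(1/N)$.
\end{proof}

The exponent $1/2$ is attained at critical load.

\begin{proposition}\label{prop:sharp}
Let all sources use NPD, with $\lambda_n=1$ and exponential service times of rate $1$. Let $c=\lceil Nm_1(1)\rceil$, so that $q=1$. For large $N$, both $B$ and $\P(\Delta_1>1)-\P(\Delta_1^1>1)$ are at least $\delta/\sqrt N$.
\end{proposition}
\begin{proof}
Generate the counts by giving each source Poisson clocks $j=1,2,\dots$ of rate $1$, where clock $j$ sends the count $k$ to $\min(k,j-1)$. Let $K_n'$ use the same arrivals and clocks as $K_n$, with every arrival open. In steady state, $K_n'-K_n$ is nonnegative and increases only at closed arrivals, which have rate $B$. Clock $1$ resets it to zero, so $\E(K_n'-K_n)\le B$. The $K_n'$ are independent and identically distributed with mean $m_1(1)$. By the central limit theorem,
\[
NB\ge\E\Big(\sum_nK_n'-c\Big)^+\ge\delta\sqrt N.
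\]

For the age, couple source-$1$ with its always-open version through the same arrivals and service times. Then $\Delta_1(t)\ge\Delta_1^1(t)$. Suppose that source-$1$ has exactly one arrival in $[0,1]$, and that it is closed, occurs before time $1/2$, and has service time at most $1/2$. Then $\Delta_1(1)>1\ge\Delta_1^1(1)$. This event has probability at least
\[
\delta\int_0^{1/2}\P(\text{the pool is full at }u,\text{ and source-$1$ has no arrival in }[0,u))\,du.
\]
W.o.p., more than half of the sources have no arrival in $[0,1/2]$. By symmetry, the integrand is therefore at least $B/2$ minus a negligible term.
\end{proof}

\subsection{Distributions for the Isolated Source}
We drop the index $n$ and put $r=q\lambda$. Under NPD, the isolated source has the age process of an M/G/$\infty$ queue, a known model \cite{kam,talak}; we include the short derivation for completeness. For exponential service times, we adapt the count of older and newer updates used in \cite{au}.

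\begin{table}[ht]
\centering
\caption{Transition rates out of the state $(i,j)$ for the isolated source}\label{tab:rates}
\begin{tabular}{|c|c|c|}
\hline
To & Condition & Rate\\ \hline
$(i,j+1)$ & & $r$\\
$(i',j)$ & each $0\le i'<i$ & $\mu$\\
$(i-1,j+1)$ & $i>0$, PRD & $(\lambda-r)\,i/(i+j)$\\
$(i-1,j+1)$ & $i>0$, PSD & $\lambda-r$\\
absorption & & $j\mu$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:explicit}
(i) Under NPD, put $\Gamma(x)=\int_0^xG(u)\,du$. Then
\[
\P(\Delta^q>x)=\e^{-r\Gamma(x)},\qquad m(q)=r\,\E\Delta^q-1,
\]
and $\Phi^q$ has a density proportional to $G(x)^2\e^{-r\Gamma(x)}$.

(ii) For exponential service times of rate $\mu$, under each of the three policies,
\[
m(q)=\sum_{k\ge1}\kappa_k\le\sqrt{2r/\mu},\qquad\kappa_k=\prod_{j=1}^k\frac r{r+j\mu}.
\]
Let $p_{ij}(x)$ be the transient probabilities of the chain in Table~\ref{tab:rates}, started at $(i,0)$ with probability $\kappa_i-\kappa_{i+1}$, where $\kappa_0=1$. Then
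\[
\P(\Delta^q>x)=\sum_{i,j}p_{ij}(x),\qquad\P(\Phi^q>x)=\frac1{m(q)}\sum_{i,j}(i+j)\,p_{ij}(x).
\]
\end{theorem}
\begin{proof}
(i) Consider the open updates generated in the last $x$ time units whose service times have expired. Their number is Poisson with mean $r\Gamma(x)$, and the age exceeds $x$ exactly when it is zero. An open update generated $x$ time units ago is thus still in service with probability $\bar G(x)\e^{-r\Gamma(x)}$. Integrating against $r\,dx$ gives $m(q)$. Service times of open updates expire at rate $r$, and an expiry is a reception exactly when the service time is below the current age. By the Mecke formula, receptions with peak in $dx$ occur at rate $rG(x)\cdot rG(x)\e^{-r\Gamma(x)}dx$.

(ii) Let $K$ be the stationary count. Balancing the crossings of level $k$ gives $r\P(K=k-1)=k\mu\P(K\ge k)$, so $\P(K\ge k)=\kappa_k$. Balancing the servers taken and released gives $r=\mu\E[K(K+1)]/2\ge\mu\,m(q)^2/2$.

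Let $i$ and $j$ count the updates in service generated before and after time $0$. They move as in Table~\ref{tab:rates} until an update generated after time $0$ is received. The age at time $x$ exceeds $x$ exactly when this has not yet happened. Receptions occur at rate $(i+j)\mu$ in the state $(i,j)$, and at mean rate $\mu m(q)$ overall. This gives the last formula.
\end{proof}

\subsection{Discussion}
When all sources use NPD, equation \eqref{eq:fp} reads
\[
\sum_{n=1}^Nq\lambda_n\int_0^\infty\e^{-q\lambda_n\Gamma_n(x)}\,dx=c+N.
\]
This takes the place of the Erlang-B formula. Unlike that formula, it depends on the individual rates and on the entire service time distributions. If $q<1$ and third moments are finite, Theorem~\ref{thm:main} turns it into a conservation law for the actual system:
\[
\sum_{n=1}^N\lambda_n(1-B)\,\E\Delta_n=c+N+O(N\varepsilon_N).
\]

Theorem~\ref{thm:main} is asymptotically exact; it is not a formula for finite $N$. We have not optimized its constant or its power of the logarithm. For PSD with non-exponential service times, it reduces the system to one-source models, for which we give no closed form.

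\section{Examples}\label{sec:examples}
We first apply the results to server provisioning, and then to the sharing of a pool between unequal sources.

\begin{example}
Take identical sources of rate $\lambda$ with exponential service times of rate $\mu$, and let $N\to\infty$ with $c/N$ fixed. Without discarding, the probability of a full pool vanishes exactly when $c/N\ge\lambda/\mu$. With discarding, Theorem~\ref{thm:main} shows that the threshold is $m(1)\le\sqrt{2\lambda/\mu}$. It equals $\e-2\approx0.72$ for $\lambda=\mu$, and about $1.90$ for $\lambda=4\mu$.
\end{example}

The square root also changes how a congested pool is divided, to the disadvantage of fast sources.

\begin{proposition}\label{prop:harm}
Let service times be exponential with rate $1$, and let $c=N$ be a multiple of an integer $R$. Let $N/R$ fast sources have rate $R^2$, and let the others have rate $R$. Suppose that every source preempts its own stalest update. There is an absolute constant $\delta>0$ such that, for large $R$ and $N\ge N_0(R)$, the median AoI of a fast source is at most $32/R$ without discarding, and at least $\delta/\sqrt R$ with discarding.
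\end{proposition}
\begin{proof}
With discarding, the definition of $q$ gives $m_n(q)\le2$ for a slow source. The sum $\sum_k\kappa_k$ tends to infinity with $r$, so $qR\le r_0$ for an absolute constant $r_0$. By Theorem~\ref{thm:explicit}, an isolated fast source has reception rate at most $\sqrt{2r_0R}$. An age of at most $x$ requires a reception in the last $x$ time units. Theorem~\ref{thm:main} therefore gives $\P(\Delta_n\le x)\le x\sqrt{2r_0R}+\varepsilon_N$, which proves the lower bound.

Without discarding, the counts are independent Poisson variables with means $\lambda_n$, conditioned on their sum being at most $c$ \cite{kelly}. Here $\Lambda=(2R-1)N$. As $N\to\infty$, the count of a fast source therefore converges to a Poisson variable with mean $R^2/(2R-1)\ge R/2$.

Put $x=32/R$. With probability tending to one as $N\to\infty$ and then $R\to\infty$, two events hold. First, at least $R/8$ of the source's updates in service at time $0$ have residual service time above $x$. Second, it has at least $R/8$ arrivals in $[0,x/2]$. Call an update new if it is generated after time $0$. Until time $x$, or until a new update is received, the source then holds at least $R/8$ servers. Each of its arrivals increases the number of new updates in service, unless all its servers already carry new ones. So new updates complete at rate at least $R/8$ during $[x/2,x]$, up to the first such completion. Hence $\P(\Delta_n>x)\le\e^{-2}+o(1)<1/2$.
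\end{proof}

\section{Conclusions}\label{sec:concl}
Under (A1) and (A2), a large Erlang loss system with immediate discarding decouples in steady state into isolated sources linked by one scalar equation. The error in the AoI and PAoI distributions has the optimal order $N^{-1/2}$, up to logarithms. Discarding can save most of the servers, but it can also make fast sources much staler.

Several questions remain. We have not proved the averaging identity for PRD with non-exponential service times. For NPD with lattice service times the identity holds, but the lower bound in \eqref{eq:kernel} fails. Cross-source preemption, and rates whose ratios grow with $N$, are also outside the present results.

\end{document}
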